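# Cooling the Residual ELBO

Claude

*Autonomous unpublished manuscript*

## Abstract

Boosting black box variational inference builds a mixture by repeatedly maximizing the Residual ELBO (RELBO). The entropy of the new component enters this objective with a weight $\lambda_t$, for which the recommended choice is $1/\sqrt{t+1}$. We ask how fast this weight may decay if the mixture is to reach the posterior. We study unconstrained Laplace components and posteriors with Gaussian tails, so that every subproblem has a solution. For line search we obtain an exact answer: a schedule decreasing to zero works for all such posteriors if and only if $\limsup\lambda_t\log t=\infty$. Polynomial schedules fail even on well-behaved targets. In every dimension $d\ge5$ there is a smooth, strongly log-concave posterior on which the recommended algorithm, with an exact solver, drives the total variation error to one. When each component has a single scale, a correlated bivariate Gaussian already defeats both line search and fully corrective weights.

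## 1 Introduction

Variational inference (VI) replaces an intractable posterior by the nearest member of a tractable family, in the sense of Kullback-Leibler (KL) divergence [1]. When the family is too small, it can be boosted by adding components one at a time to a mixture [7, 14, 17]. Locatello, Dresdner, Khanna, Valera and Rätsch [13] made this procedure black box. Their new component maximizes the Residual ELBO (RELBO), which rewards mass placed where the current mixture is too small and adds $\lambda_t$ times the entropy of the component. The entropy term prevents collapse to a point. It also favors wide components, so $\lambda_t$ is lowered as the mixture grows. The authors present this as a heuristic and report good results with $\lambda_t=1/\sqrt{t+1}$.

A user of this method expects that enough iterations will give an accurate posterior, at least if every subproblem is solved well. The available theory does not settle this. It concerns a linear oracle on a fixed, constrained set of components, and $\lambda_t$ does not appear in it. We therefore ask: *how fast may the RELBO be cooled?*

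Our contributions are the following.

- For line search, we characterize the schedules that work for every posterior with Gaussian tails. The critical rate is $1/\log t$. Above it, the algorithm converges to the true posterior with no truncation, parameter bounds or curvature assumption.
- We show that $\lambda_t=O(t^{-a})$ fails on arbitrarily small $C^\beta$ perturbations of any such posterior whenever $\beta<ad$, for the fixed step size and for line search. No reweighting of the selected components repairs the failure. This covers the algorithm of [13] as implemented.
- For components with a single scale, we show that polynomial cooling can leave an arbitrarily large error on a bivariate Gaussian.

### 1.1 Related work

Boosting VI was introduced in [7, 17] and connected to the Frank-Wolfe algorithm [10] in [14]. The rate in [14] uses truncated densities, and the rate in [13] uses bounded curvature on a bounded parameter set. Guha et al. [6] bound the curvature for Gaussians with bounded means and variances within a factor smaller than two. Dresdner et al. [4] replace global curvature by local curvature. They fix $\lambda=1$ and assume that the subproblem gives an approximate linear oracle. None of these results covers the RELBO iteration with a decaying weight.

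The closest work is by Campbell and Li [2]. They observe that entropy regularization invalidates the Frank-Wolfe guarantees. They also give examples with centered Gaussian components in which the subproblem is degenerate, or in which a weight that is too large prevents improvement. They then obtain a convergent method by changing the objective to the Hellinger distance. We keep the RELBO and show that it can converge. Our negative results concern a different failure, in which every subproblem has a proper solution and the weight is too small.

Annealing of the ordinary ELBO is studied in [5, 16], where the aim is to avoid poor local optima in a fixed family. Our criterion has the form of Hajek's condition for simulated annealing [8], although our algorithm involves no randomness. The proofs use three classical ideas: the Pythagorean inequality for KL projections [3], the self-decomposability of the Laplace law [12], and the comparison of the metric entropy of a smoothness class with that of an approximating family [11, 15].

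Section 2 defines the algorithm. Section 3 gives the critical rate for line search, Section 4 treats smooth posteriors, and Section 5 treats a Gaussian posterior. All proofs are in Appendix A.

**Notation.** We write $|x|$ for the $\ell^1$ norm on $\mathbb R^d$, $H$ for differential entropy, and $\mathrm{TV}\in[0,1]$ for total variation distance. A density and its measure share a symbol. The Laplace densities are
$$\varphi_{\mu,b}(x)=\prod_{j=1}^d\frac{1}{2b_j}e^{-|x_j-\mu_j|/b_j},\qquad \mu\in\mathbb R^d,\quad b\in(0,\infty)^d .$$
They form the family $\mathcal A$, and $\varphi_h$ abbreviates $\varphi_{0,(h,\dots,h)}$. For $s=\varphi_{\mu,b}$ we have $H(s)=\sum_j\log(2eb_j)$ and $\|s\|_\infty=e^{d-H(s)}$.

## 2 Boosting with the residual ELBO

We call a density $p$ *admissible* if, for some $c,C>0$,
$$c|x|^2-C\le-\log p(x)\le C(1+|x|^2)\qquad\text{for all }x .$$
Bayesian logistic regression with a Gaussian prior is an example, and [13] fits it with the family $\mathcal A$. For bounded measurable $f$, the density $p_f\propto pe^f$ is again admissible.

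A *schedule* is a nonincreasing sequence $\lambda_t\in(0,1]$ that tends to zero. A *run* starts from any $q_1=s_0\in\mathcal A$, for instance the ordinary VI solution. At step $t\ge1$ it forms the residual $r_t=\log(p/q_t)$ and the objective
$$\mathrm{RELBO}_t(s)=\mathbb E_s r_t+\lambda_tH(s).$$
Using the unnormalized posterior only adds a constant. The run selects any $s_t\in\mathcal A$ with
$$\mathrm{RELBO}_t(s_t)\ge R_t-\lambda_t,\qquad R_t:=\sup_{s\in\mathcal A}\mathrm{RELBO}_t(s).\tag{1}$$
It then updates the mixture by one of the three rules of [13].

- **Variant 0 (fixed step).** $q_{t+1}=(1-\gamma_t)q_t+\gamma_ts_t$ with $\gamma_t=2/(t+2)$.
- **Variant 1 (line search).** The same update, with $\gamma_t\in[0,1]$ minimizing $D^{KL}(q_{t+1}\|p)$.
- **Variant 2 (fully corrective).** $q_{t+1}$ minimizes $D^{KL}(\cdot\|p)$ over $\operatorname{conv}\{s_0,\dots,s_t\}$.

We write $K_t=D^{KL}(q_t\|p)$.

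Since $-\log q_t$ grows at most linearly, $\mathrm{RELBO}_t$ tends to $-\infty$ as $(\mu,b)$ leaves compact sets. Its maximum is therefore attained, and the degeneracy found in [2] does not occur. Our results hold for every run, so they cover exact maximization with any rule for breaking ties.

## 3 The critical cooling rate for line search

**Theorem 1.** *Fix a schedule and an admissible $p$, and use Variant 1.*

*(a) If $\limsup_t\lambda_t\log t=\infty$, then $D^{KL}(q_t\|p)\to0$ in every run.*

*(b) Otherwise there is a bounded $f$ such that, in every run on $p_f$, we have $\sum_t\gamma_t<\infty$ and $q_t$ converges in total variation to a density different from $p_f$.*

Both parts follow from one lemma. Under line search, $K_t$ decreases to a limit $K_\infty\ge0$.

**Lemma 2.** *Consider a run of Variant 1 on an admissible posterior, and suppose $\liminf_tR_t>-K_\infty$. Then $\sum_t\gamma_t<\infty$. Moreover, there are $c,C>0$ such that for all large $t$,*
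$$q_t(x)\ge e^{-C(1+|x|)}\quad\text{for all }x,\qquad\text{and}\qquad\gamma_t\ge c\,e^{-C/\lambda_t}.$$

See Appendices A.2 and A.3 for the proofs.

**Discussion.** For a schedule, the condition in (a) is equivalent to
$$\sum_te^{-C/\lambda_t}=\infty\qquad\text{for every }C>0 .$$
This is Hajek's condition, imposed for every barrier height. The choice $\lambda_t=1/\sqrt{\log(t+2)}$ satisfies it, and no constant multiple of $1/\log t$ does.

The logarithm arises because the RELBO charges only $\lambda_t\log(1/v)$ for a component of volume $v$. A constant gain in the residual thus justifies a volume of $e^{-C/\lambda_t}$, and line search gives such a component a weight of the same order. If these weights are summable, the mixture freezes.

## 4 Polynomial cooling on smooth posteriors

The perturbation in Theorem 1(b) is discontinuous, so one might hope that smoothness permits fast cooling. The obstacle is that a RELBO maximizer can only occupy a region on which the residual is almost constant.

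**Lemma 3.** *Let $s_t=\varphi_{\mu,b}$ satisfy (1), and let $0<h\le\min_jb_j/\sqrt{2d}$. Put*
$$\varepsilon=\lambda_t\Big(1+\sum_j\log\frac{b_j}{h}\Big),\qquad F=\mathbb E_{s_t}r_t+\varepsilon-r_t*\varphi_h .$$
*Then $F\ge0$ everywhere and $\mathbb E_{s_t}F\le2\varepsilon$.*

Let $\kappa=1$ for Variants 0 and 1, and $\kappa=2$ for Variant 2. The $C^\beta$ norm of a function is the largest supremum norm of its derivatives of order at most $\beta$.

**Theorem 4.** *Fix a variant, a schedule and an admissible $p$. Assume one of the following:*

*(a) $\lambda_t=O(t^{-a})$, and $\beta$ is a positive integer with $\beta<ad/\kappa$;*

*(b) $\sum_t\lambda_t/t<\infty$, and $\beta=0$.*

*Then there is $f\in C^\beta(\mathbb R^d)$, of arbitrarily small $C^\beta$ norm, with the following property. For every run on $p_f$ and every $\eta>0$, some set $G$ has $p_f(G)\le\eta$ and $s_t(G)\to1$. Consequently,*
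$$\inf\big\{\mathrm{TV}(q,p_f):q\in\operatorname{conv}\{s_0,s_1,\dots\}\big\}>0 .$$
*Under Variant 0, $\mathrm{TV}(q_t,p_f)\to1$ and $D^{KL}(q_t\|p_f)\to\infty$.*

The proofs are in Appendices A.4 and A.5. Taking $p$ standard Gaussian, $a=1/2$ and $\beta=2$ gives the following.

**Corollary 5.** *For every $d\ge5$ there is a density $e^{-V}$ with $0.99I\preceq\nabla^2V\preceq1.01I$ on which every run with $\lambda_t=1/\sqrt{t+1}$ and $\gamma_t=2/(t+2)$ has total variation error tending to one.*

**Discussion.** By Lemma 3, new components can cover a substantial part of the posterior only if $\log q_t$ already matches $\log p$ there, after slight smoothing and up to local constants, with precision about $\lambda_t\log t$. At that precision a $C^\beta$ function has roughly $\lambda_t^{-d/\beta}$ independent features. The first $t$ steps of a run are described by $O(t^\kappa\log t)$ bits. When the features outnumber the bits, the components must concentrate on a small set.

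Corollary 5 is consistent with the Frank-Wolfe theorem, whose hypotheses do not hold for this iteration. It is an asymptotic statement, so it is also consistent with the improvements that [13] observes over a few dozen steps.

## 5 A Gaussian posterior

The irregularity that traps the algorithm need not come from the posterior, because earlier components can create it. We prove this for the family $\mathcal A_{\mathrm{iso}}\subset\mathcal A$ of components with $b_1=\dots=b_d$. Runs are defined as before, with $\mathcal A_{\mathrm{iso}}$ in place of $\mathcal A$.

**Theorem 6.** *For all $a,K>0$ there is $M_0$ with the following property. Let $p$ be a Gaussian on $\mathbb R^2$ whose covariance has condition number at least $M_0^2$, and let $\lambda_t\le(t+1)^{-a}$. Then every run of Variant 1 or 2 over $\mathcal A_{\mathrm{iso}}$ has $D^{KL}(q_t\|p)\ge K$ for all $t$.*

Appendix A.6 contains the proof.

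**Discussion.** While the error is large, the weight update makes each component a peak of $q_t/p$. Lemma 3 forces later components of the same scale to stay about $\log t$ scales away from that peak. The resulting packing is sparse even after summing over all scales.

The proof of Theorem 1(a) applies unchanged to $\mathcal A_{\mathrm{iso}}$. On the same Gaussian and with the same components, line search therefore converges if $\lambda_t=1/\sqrt{\log(t+2)}$. The schedule alone makes the difference.

## 6 Conclusion

The entropy weight of the RELBO decides whether boosting reaches the posterior. With line search, cooling more slowly than $1/\log t$, in the sense of Theorem 1, is necessary and sufficient. The usual polynomial schedule fails on smooth posteriors under all three weight rules.

Our positive result gives no rate, and we do not know whether it extends to Variants 0 and 2. We also leave open whether Theorem 6 holds with a separate scale for each coordinate.

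## A Proofs of the main results

### A.1 Preliminaries

The positive constants $c,C$ may change from line to line. They never depend on $t$. Unless stated otherwise, they may depend on the posterior and the run.

The Donsker-Varadhan inequality states that $\mathbb E_qg\le D^{KL}(q\|p)+\log\mathbb E_pe^g$. For admissible $p$ it gives
$$\mathbb E_q|x|^2\le C\big(1+D^{KL}(q\|p)\big).\tag{2}$$
For $s\in\mathcal A$ we also have
$$-D^{KL}(s\|p)-\log\|p\|_\infty\le H(s)\le C+\tfrac d2\log\mathbb E_s|x|^2.\tag{3}$$
By (2) and (3), a bound on $D^{KL}(s\|p)$ confines $(\mu,b)$ to a compact subset of $\mathbb R^d\times(0,\infty)^d$.

If $q$ minimizes $D^{KL}(\cdot\|p)$ over a convex set of finite mixtures containing $q'$, then
$$\mathbb E_{q'}\log(q/p)\ge D^{KL}(q\|p).\tag{4}$$
Indeed, the difference of the two sides is the derivative in the direction $q'-q$. Differentiation under the integral is justified by monotone convergence of the convex difference quotients.

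Finally, the data processing inequality gives, for every set $G$,
$$D^{KL}(q\|p)\ge q(G)\log\frac1{p(G)}-\log2.\tag{5}$$

### A.2 Proof of Lemma 2

Choose $g>0$ such that $\mathrm{RELBO}_t(s_t)\ge-K_\infty+2g$ for all large $t$. By (4), both $\mathbb E_{s_t}\log(q_{t+1}/p)$ and $\mathbb E_{q_t}\log(q_{t+1}/p)$ are at least $K_{t+1}$. Their average with weights $\gamma_t$ and $1-\gamma_t$ equals $K_{t+1}$, so the first equals $K_{t+1}$ whenever $\gamma_t>0$. Since $q_{t+1}\ge\gamma_ts_t$, we obtain
$$K_t-K_{t+1}\ge D^{KL}(q_t\|q_{t+1}),\qquad\log\gamma_t+D^{KL}(s_t\|p)\le K_1.\tag{6}$$
The second inequality and (3) give $\gamma_t\|s_t\|_\infty\le C$.

*Step 1: a lower bound on the mixture.* By (6), the components with $\gamma_t\ge1/2$ have parameters in a compact set. Hence there is $\Lambda$ such that $e^{-\Lambda(1+|x|)}$ is a lower bound for $q_1$, and for $q_{t+1}$ whenever $\gamma_t\ge1/2$. At all other steps, $q_{t+1}\ge e^{-2\gamma_t}q_t$. Therefore
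$$-\log q_t(x)\le\Lambda(1+|x|)+2\sum_{1\le i<t}\gamma_i.\tag{7}$$

By (2), the moments $m_t=\mathbb E_{q_t}|x|^2$ are bounded by some $m$. Call step $t$ *central* if $\mathbb E_{s_t}|x|^2\le2m$, and let $\Gamma_t$ be the sum of $\gamma_i$ over central steps $i<t$. The increment $m_{t+1}-m_t$ is at least $-m\gamma_t$ at central steps and at least $m\gamma_t$ at the others. Summing these bounds gives
$$\sum_{1\le i<t}\gamma_i\le1+2\Gamma_t.\tag{8}$$

*Step 2: the steps are summable.* Let $Y=\log(q_{t+1}/q_t)$. At a late central step, (3) gives $\lambda_tH(s_t)\le g$. Hence
$$\mathbb E_{s_t}Y\ge K_{t+1}+\mathbb E_{s_t}r_t\ge g.\tag{9}$$
By (7), (8) and the bound on $\gamma_t\|s_t\|_\infty$,
$$Y\le\log(1+C/q_t)\le C(1+\Gamma_t)+\Lambda|x| .$$
For $B=\{Y\ge g/2\}$, Cauchy-Schwarz now gives
$$g/2\le\mathbb E_{s_t}[Y1_B]\le C(1+\Gamma_t)s_t(B)+\Lambda\sqrt{2m\,s_t(B)} .$$
Thus $s_t(B)\ge c/(1+\Gamma_t)$.

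The function $\psi(u)=u\log u-u+1$ is nonnegative, and it decreases on $[0,1]$. By (6),
$$K_t-K_{t+1}\ge\int q_{t+1}\,\psi\Big(\frac{q_t}{q_{t+1}}\Big)\ge\psi(e^{-g/2})\,\gamma_ts_t(B)\ge\frac{c\gamma_t}{1+\Gamma_t}\ge c\log\frac{1+\Gamma_{t+1}}{1+\Gamma_t}.$$
Summing over late central steps shows that $\Gamma_t$ is bounded. By (8), $\sum_t\gamma_t<\infty$, and (7) gives the stated lower bound on $q_t$.

*Step 3: the steps are not too small.* We now have $r_t\le C-c|x|^2$ uniformly in $t$. For large $t$, therefore,
$$-K_1\le\mathrm{RELBO}_t(s_t)\le C-c\,\mathbb E_{s_t}|x|^2+\lambda_tH(s_t).$$
Together with (3), this shows that $\mathbb E_{s_t}|x|^2\le C$ and $-C/\lambda_t\le H(s_t)\le C$. In particular, (9) holds at every late step.

Put $u=\gamma_t\|s_t\|_\infty$ and $Z=C(1+|x|)$, so that $Y\le\log(1+ue^Z)$. If $u<1$, splitting at $Z=\frac12\log(1/u)$ gives
$$g\le\mathbb E_{s_t}Y\le\sqrt u+\frac{2\,\mathbb E_{s_t}[Z(1+Z)]}{\log(1/u)} .$$
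The last expectation is bounded, so $u\ge c$. Hence $\gamma_t\ge ce^{H(s_t)}\ge ce^{-C/\lambda_t}$. ∎

### A.3 Proof of Theorem 1

**(a)** We first check that finite mixtures approximate $p$ in KL divergence. As $h\to0$, we have $p*\varphi_h\to p$ in $L^1$. For $h\le1/2$ we also have $p*\varphi_h\le Ce^{-|x|}$.

In the mixture $p*\varphi_h$, round the centers to the grid $h^2\mathbb Z^d$. This changes each component by a factor of at most $e^{dh}$. Keeping a sufficiently large finite set of centers and renormalizing gives a finite mixture $\bar q_h\le e^{2dh}\,p*\varphi_h$. Thus $\bar q_h\to p$ in $L^1$ and $|\bar q_h\log(\bar q_h/p)|\le Ce^{-|x|/2}$. Dominated convergence along a subsequence gives $D^{KL}(\bar q_h\|p)\to0$.

Suppose that $K_\infty>0$. Fix a finite mixture $\bar q=\sum_iw_i\sigma_i$ with $D^{KL}(\bar q\|p)<K_\infty$. Averaging the RELBO over its components gives
$$R_t\ge D^{KL}(\bar q\|q_t)-D^{KL}(\bar q\|p)+\lambda_t\sum_iw_iH(\sigma_i).$$
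So Lemma 2 applies, and $\sum_te^{-C/\lambda_t}<\infty$. The terms are nonincreasing, so $te^{-C/\lambda_t}$ is bounded. Then $\lambda_t\log t$ is bounded, contrary to the hypothesis.

**(b)** Suppose that $\lambda_t\log t$ is bounded. Put $N_n=2^{n+2}$ and
$$E=\bigcup_{n\ge n_0}\ \bigcup_{k=1}^{N_n}\big\{x:|x_1-k/N_n|\le N_n^{-2}\big\},\qquad f=L1_E .$$
The height $L$ is fixed below. The widths of these slabs are summable, so we can then choose $n_0$ such that $\int pe^f\le2$.

Consider any run on $p_f$. Let $2^{n-1}\le t<2^n$ with $n\ge n_0$, and write $N=N_n$, so that $4t<N\le8t$. Let $\sigma_k\in\mathcal A$ have center $(k/N,0,\dots,0)$ and scales $(N^{-2},1,\dots,1)$. For each component $s_i$ of $q_t$,
$$\int\sigma_ks_i\le v_i(k/N),$$
where $v_i$ is the convolution of the first marginal of $s_i$ with a Laplace density of scale $N^{-2}$. The density $v_i$ is log-concave and hence unimodal.

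Delete every $k$ for which $k/N$ is at distance less than $1/N$ from the mode of some $v_i$. At least $N-2t\ge N/2$ indices remain. For each remaining $k$, bound $v_i(k/N)$ by the average of $v_i$ over the adjacent interval of length $1/N$ on the side of the mode. These intervals are disjoint, so the remaining values of $v_i$ sum to at most $N$. Some $k$ therefore has $\int\sigma_kq_t\le2$, and Jensen's inequality gives $\mathbb E_{\sigma_k}\log q_t\le\log2$.

Since $\sigma_k(E)\ge1/2$, we have $\mathbb E_{\sigma_k}\log p_f\ge L/2-C$. Also $\lambda_tH(\sigma_k)\ge-2\lambda_t\log(8t)\ge-C$. These constants depend only on $p$ and the schedule. Thus $R_t\ge L/2-C$, and we fix $L$ to make the right side at least one.

By Lemma 2, $\sum_t\gamma_t<\infty$. Hence $q_t$ converges in $L^1$ to a density that is at least $e^{-C(1+|x|)}$ almost everywhere. This limit differs from $p_f$, which has Gaussian tails. ∎

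### A.4 Proof of Lemma 3

Comparing $s_t$ with $\varphi_h(\cdot-y)$ in (1) gives $F(y)\ge0$.

Draw a point from $s_t$, and reset each coordinate $j$ to $\mu_j$ independently with probability $\pi_j=(h/b_j)^2$. Let $\nu$ be the resulting law. The identity of characteristic functions
$$\Big(\pi_j+\frac{1-\pi_j}{1+b_j^2\omega^2}\Big)\frac1{1+h^2\omega^2}=\frac1{1+b_j^2\omega^2}$$
shows that $s_t=\nu*\varphi_h$. Hence $\mathbb E_\nu F=\varepsilon$. Since $\nu\ge(1-\frac1{2d})^ds_t\ge s_t/2$ and $F\ge0$, the claim follows. ∎

### A.5 Proof of Theorem 4

We need two lemmas. The first says that a run has a short description. For an integer $T$, put $\ell=\lceil\log T\rceil$, $Q=[-\ell,\ell]^d$ and $h=T^{-5}$. Call a component *thick* if all its scales are at least $T^{-4}$.

**Lemma 7.** *Fix a variant and $P\ge1$. For large $T$ there is a list of at most $\exp(C_{d,P}T^\kappa\log T)$ tuples $(u_t,v_t)_{t<T}$ of functions on $Q$, with $v_t\ge0$, that has the following property. For every run on any posterior, some tuple satisfies both:*

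- *$\sup_Q|u_t-(\log q_t)*\varphi_h|\le T^{-P}$ for each $t<T$ with $-\log q_t\le T^3(1+|x|)$;*
- *$\|v_t-s_t\|_{L^1(Q)}\le1/T$ for each $t<T$ such that $s_t$ is thick.*

*Proof.* Let $X=[-T,T]^d$ and $N=T^5$. Let $\omega$ be a sufficiently large fixed power of $1/T$. For $s\in\mathcal A$, let $L_s$ be $\log s$ clipped to $[-2N,N]$.

We use the following bound [9, Theorem 6]. A class of pseudo-dimension $D$, with values in an interval of length $B$, has an $\epsilon$-net of size at most $2\big(\frac{2eB}\epsilon\log\frac{2eB}\epsilon\big)^D$ in $L^1$ of any probability measure, for $0<\epsilon\le B$.

The subgraph of $\log s$ is an intersection of $2^d$ half-spaces in $\mathbb R^{d+1}$, and clipping does not increase pseudo-dimension. So the pseudo-dimension of $\{L_s\}$ is bounded in terms of $d$, and this class has an $\omega$-net in $L^1(X)$ of size $T^{O(1)}$. Record a net point $\tilde L_i$ for each $s_i$ with $i<T$.

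Write $q_t=\sum_{i<t}w_{it}s_i$ and $a_{it}=\max(\log w_{it},-3N)$. Under Variant 2, record each $a_{it}$ to precision $\omega$. Under Variants 0 and 1, $\log w_{it}$ is a sum of at most $T$ of the nonpositive numbers $\log\gamma_j$ and $\log(1-\gamma_j)$. In that case, record these numbers, clipped below at $-3N$, to precision $\omega$. In both cases the record determines numbers $\tilde a_{it}$ within $T\omega$ of $a_{it}$. The number of possible records is as claimed.

Suppose $-\log q_t\le T^3(1+|x|)$, so that $q_t\ge e^{-N}$ on $X$. We have
$$w_{it}s_i\,e^{-(\log s_i-N)_+}\le e^{a_{it}+L_{s_i}}\le w_{it}s_i+e^{-2N},\qquad\int(\log s_i-N)_+\le e^{-N}.$$
The log-sum-exp function is 1-Lipschitz for the maximum norm. Hence $W_t=\log\sum_{i<t}e^{\tilde a_{it}+\tilde L_i}$ satisfies
$$\|W_t-\log q_t\|_{L^1(X)}\le T\big(1+(2T)^d\big)(\omega+e^{-N}).$$

Set $u_t=(W_t1_X)*\varphi_h$. The error arising from $X$ is at most $(2h)^{-d}$ times the last bound. For $y\in Q$ and $x\notin X$, we have
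$$\varphi_h(y-x)\le(2h)^{-d}e^{-|x|},\qquad|\log q_t(x)|\le T^3(1+|x|)+q_t(x).$$
So the error arising from outside $X$ is at most $T^{O(1)}e^{-T/2}$. This proves the first claim.

Set $v_t=\min(e^{\tilde L_t},T^{4d})$. A thick component is bounded by $T^{4d}$, and $z\mapsto\min(e^z,T^{4d})$ is $T^{4d}$-Lipschitz. Thus $\|v_t-s_t\|_{L^1(Q)}\le T^{4d}\omega+(2T)^de^{-2N}\le1/T$. ∎

The second lemma is a standard entropy argument, which says that a short description predicts few random signs. Let $\xi$ be uniform on $\{\pm\}^{\mathcal Z}$ for a finite set $\mathcal Z$. A *test* is a collection of nonnegative numbers $(\pi_z^+,\pi_z^-)_{z\in\mathcal Z}$. Its *error* is $\sum_z\pi_z^{-\xi_z}$.

**Lemma 8.** *Fix $\zeta>0$ and at most $e^D$ families of tests. With probability at least $1-e^{-D}$, the following holds for each family whose tests all have error at most $\zeta$. There is a set $J\subset\mathcal Z$ of size at most $16D$ such that every test in the family satisfies $\sum_{z\notin J}(\pi_z^++\pi_z^-)\le4\zeta$.*

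*Proof.* For each family, let $\Xi$ be the set of sign vectors for which all its errors are at most $\zeta$. The sets $\Xi$ of probability below $e^{-2D}$ have total probability at most $e^{-D}$.

For any other $\Xi$, the uniform law on $\Xi$ has KL divergence at most $2D$ from the product law. The divergences of its marginals from a fair sign therefore sum to at most $2D$. Let $J$ contain the coordinates at which one sign has probability below $1/4$. By Pinsker's inequality each of them contributes at least $1/8$, so $J$ has at most $16D$ elements. Averaging the error of a test over $\Xi$ gives $\zeta\ge\frac14\sum_{z\notin J}(\pi_z^++\pi_z^-)$. ∎

We now prove the theorem.

*Step 1: the perturbation.* We divide time into epochs $[T_{n-1},T_n)$ and choose amplitudes $\alpha_n$.

In case (a), let $T_n=2^n$. Choose $\tau\in(0,1)$ with $\beta\big(\frac{\kappa+\tau}d+\tau\big)+2\tau<a$, and put $\alpha_n=T_n^{\tau-a}$.

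In case (b), let $T_n=2^{2^n}$ and $\tau=1/2$. Monotonicity of the schedule gives
$$\lambda_{T_{n-1}}\log T_n\le4\sum_{T_{n-2}\le t<T_{n-1}}\lambda_t/t .$$
The left side is therefore summable. Choose a summable sequence $\alpha_n\ge1/T_n$ whose ratio to the left side tends to infinity.

In both cases, for some fixed $P$ and all large $n$,
$$\alpha_n\ge8T_n^{-P},\qquad\varepsilon_n:=\lambda_{T_{n-1}}(1+6d\log T_n)=o(\alpha_n).$$
Put $\zeta_n=8\varepsilon_n/\alpha_n+1/n$, which tends to zero.

For $T=T_n$, partition $Q$ into cubic cells of side $\delta=1/\lceil T^{(\kappa+\tau)/d}\rceil$, and put $\theta=T^{-\tau}$. For each cell $z$, take a smooth function $0\le\psi_z\le1$ supported in that cell. We require that it equal one at distance at least $\theta\delta$ from the cell boundary and have $C^\beta$ norm at most $C(\theta\delta)^{-\beta}$. The *core* of a cell consists of its points at distance at least $2\theta\delta$ from its boundary.

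Using independent fair signs for all cells at all levels, set
$$f_n=\sum_z\xi_z\psi_z,\qquad f=\sum_{n\ge n_0}\alpha_nf_n .$$
The $C^\beta$ norm of $\alpha_nf_n$ is at most $CT_n^{-\tau}$ in case (a), and at most $\alpha_n$ in case (b). So $f\in C^\beta$, and its norm is as small as we wish once $n_0$ is large. Since $\theta\delta/h\ge T/2$, for large $n$ we have
$$|f_n*\varphi_h-\xi_z|\le2de^{-\theta\delta/h}\le\tfrac14\quad\text{on the core of }z.\tag{10}$$

*Step 2: choosing the signs.* Condition on the signs at all levels other than $n$. This fixes the function
$$B=(\log p+f-\alpha_nf_n)*\varphi_h .$$
We form one family of tests for each choice of a tuple from Lemma 7, a subset $I$ of the epoch, and numbers $\tilde c_t\in\frac{\alpha_n}8\mathbb Z\cap[-2T^5,2T^5]$ for $t\in I$. For each $t\in I$, the family contains the test
$$\pi_z^\pm=\int_{\mathrm{core}(z)}v_t\,1\{\operatorname{sign}(u_t+\tilde c_t-B)=\pm\},$$
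where zero has sign $+$.

There are at most $e^{D_n}$ families, with $D_n=CT^\kappa\log T$. By the Borel-Cantelli lemma, almost surely the conclusion of Lemma 8 with $\zeta=\zeta_n$ holds for all large $n$. Fix such signs. This choice does not depend on a run.

*Step 3: a lower bound on the mixtures.* Consider any run on $p_f$. We claim that $-\log q_t\le t^3(1+|x|)$ for all large $t$.

Under Variant 0 this holds because $s_0$ has weight $2/(t(t+1))$. Under Variants 1 and 2 we have $K_t\le K_1$. Write $q_t=\sum_iw_is_i$. From $w_is_i\le q_t$ and (2),
$$\sum_iw_iD^{KL}(s_i\|p_f)\le K_1+\log t,\qquad\sum_iw_i\mathbb E_{s_i}|x|^2\le m$$
for a constant $m$. By Markov's inequality, some component has weight at least $1/(4t)$, divergence at most $2(K_1+\log t)$, and second moment at most $8m$. Its center and scales are bounded above. By (3), its scales are also at least $ct^{-2}$. Hence $-\log q_t\le Ct^2(1+|x|)$, which proves the claim.

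*Step 4: thick components predict the signs.* Fix a large $n$. Let $I$ consist of the times in epoch $n$ at which $s_t$ is thick and $s_t(Q)>\zeta_n$. For these components, $s_t(Q)\le\ell/b_j$ implies $b_j\le n\ell\le T$. So Lemma 3 applies with $\varepsilon\le\varepsilon_n$. Its function $F$ has the form
$$F=c_t+(\log q_t)*\varphi_h-B-\alpha_nf_n*\varphi_h$$
for a number $c_t$. By Markov's inequality, $0\le F\le\alpha_n/4$ outside a set of $s_t$-mass at most $8\varepsilon_n/\alpha_n$.

In particular, this bound holds at some point of $Q$. On $Q$ we have $|B|\le C\ell^2$. Step 3 and Jensen's inequality also give
$$-T^4\le(\log q_t)*\varphi_h\le d\log\frac1{2h}\quad\text{on }Q.$$
Therefore $|c_t|\le T^5$.

Take the tuple that Lemma 7 provides for this run, and choose $\tilde c_t$ within $\alpha_n/8$ of $c_t$. At any point in the core of $z$ where $F\le\alpha_n/4$, (10) gives
$$|u_t+\tilde c_t-B-\alpha_n\xi_z|\le\tfrac34\alpha_n .$$
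The predicted sign is correct at all such points. So every test in this family has error at most $8\varepsilon_n/\alpha_n+1/T\le\zeta_n$.

By Step 2, there is a set $J$ of at most $16D_n$ cells such that, for every $t\in I$, the cores of the other cells have total $s_t$-mass at most $4\zeta_n+1/T\le5\zeta_n$.

*Step 5: the small set.* Let $G_n$ be the union of four sets:

- the complement of $Q$;
- the points of $Q$ outside all cores;
- the cells in $J$;
- for each component of the epoch that is not thick, one slab $\{|x_j-\mu_j|\le T^{-3}\}$ in a coordinate with $b_j<T^{-4}$.

Such a slab carries mass at least $1-e^{-T}$ under its component. Hence $s_t(G_n)\ge1-5\zeta_n$ throughout the epoch. The density $p_f$ and its marginals are bounded, so
$$p_f(G_n)\le C\big(e^{-c\ell^2}+\theta\ell^d+D_n\delta^d+T^{-2}\big)\le CT^{-\tau/2}.$$
This is summable in $n$. For large $n_1$, the set $G=\bigcup_{n\ge n_1}G_n$ therefore has $p_f(G)\le\eta$ and $s_t(G)\to1$.

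Under Variant 0, every fixed component has vanishing weight, so $q_t(G)\to1$. As $\eta$ is arbitrary, the total variation error tends to one. By (5), the KL divergence tends to infinity.

For the statement about the convex hull, take $\eta=1/8$, and choose $t_0\ge1$ with $s_t(G)\ge1/2$ for $t\ge t_0$. A mixture that gives these components total weight at least $1/2$ is at distance at least $1/8$ from $p_f$. Any other mixture dominates $s_i/(2t_0)$ for some $i<t_0$. Its distance from $p_f$ is then at least
$$\min_{i<t_0}\int\Big(\frac{s_i}{2t_0}-p_f\Big)_+ ,$$
which is positive because $p_f$ has Gaussian tails. ∎

### A.6 Proof of Theorem 6

We may assume $a\le1$ and $K\ge3$. Constants in this proof depend only on $a$ and $K$. The algorithm commutes with translations and dilations, so we take $p=e^{-U}/(2\pi M)$, where $U(x)=x^\top\Sigma^{-1}x/2$ and $\Sigma$ has eigenvalues $1$ and $M^2$. Write $\mu_i$ and $b_i$ for the center and the common scale of $s_i$. Lemma 3 remains valid, since its proof only compares with members of $\mathcal A_{\mathrm{iso}}$.

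Suppose that $t$ is the first time with $K_t<K$.

*Step 1: selecting components.* We claim that some set $I\subset\{0,\dots,t-1\}$ has weight at least $1/2$ in $q_t$ and satisfies
$$\mathbb E_{s_i}r_k\le-K+\log2\le-2\qquad\text{for all }i<k\text{ in }I.\tag{11}$$
Under Variant 2, take all indices and apply (4).

Under Variant 1, let $i_0\ge0$ be the least index with $\prod_{i_0<j<t}(1-\gamma_j)\ge1/2$, and take $I=\{i_0,\dots,t-1\}$. By minimality of $i_0$, the weight of $I$ is at least $1/2$. For $i<k$ in $I$ we have $q_k\ge q_{i+1}/2$. Also $\mathbb E_{s_i}\log(q_{i+1}/p)\ge K_{i+1}\ge K$, by (4) for $i\ge1$ and by definition for $i=0$. This proves (11).

Since $\mathbb E_pe^{U/2}=2$, the Donsker-Varadhan inequality gives $\mathbb E_{q_t}U\le3K$. Remove from $I$ every index with $\mathbb E_{s_i}U>12K$. The remaining set, still called $I$, has weight at least $1/4$, and its members satisfy
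$$U(\mu_i)+b_i^2\le\mathbb E_{s_i}U\le12K.\tag{12}$$

Let $G$ be the union of the squares $\mu_i+[-b_i,b_i]^2$ over $i\in I$. Then $q_t(G)\ge\frac14(1-e^{-1})^2$ and $p(G)\le\sum_{i\in I}b_i^2/M$. By (5), we obtain a contradiction for large $M$ once we prove
$$\frac1M\sum_{i\in I}b_i^2\le\frac C{\log M}.\tag{13}$$

*Step 2: separation.* Let $i<k$ in $I$ satisfy $k\ge\sqrt M$, $b_k\ge1/k$ and $b_i/b_k\in[1/2,2]$. Put $\rho=\frac a8\log k$. We claim that $|\mu_i-\mu_k|>\rho b_k$ when $M$ is large. Suppose otherwise.

Apply Lemma 3 at time $k$ with $h=b_k/k$. It gives a function $F=\bar c-r_k*\varphi_h\ge0$, for a number $\bar c$, with
$$\mathbb E_{s_k}F\le2k^{-a}(1+2\log k).$$
Integrate $F\ge0$ against $p$. Convexity of KL and the identity $D^{KL}(p(\cdot-v)\|p)=U(v)$ then give
$$\bar c\ge\mathbb E_{p*\varphi_h}r_k\ge-D^{KL}(p*\varphi_h\|p)\ge-2h^2\ge-1 .$$
Jensen's inequality gives $(\log q_k)*\varphi_h\le2\log\frac1{2h}$. Since $h\ge k^{-2}$ and $M\le k^2$, it follows that
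$$F\le|\bar c|+C\log k+U.\tag{14}$$

Draw $X$ from $s_i$, and obtain $Y$ by resetting coordinates as in the proof of Lemma 3. Then $\mathbb EF(Y)=\bar c-\mathbb E_{s_i}r_k$. The event
$$\Omega=\{Y=X,\ |X-\mu_i|\le\rho b_k\}$$
fails with probability at most $8k^{-2}+2e^{-\rho/4}\le Ck^{-a/32}$.

On the ball $|x-\mu_i|\le\rho b_k$ we have $s_i\le4e^{2\rho}s_k$. Hence $\mathbb E[F(Y)1_\Omega]\le Ck^{-3a/4}\log k$. By (12), $\mathbb EU(Y)^2\le C$. So (14) and Cauchy-Schwarz give
$$\mathbb E[F(Y)1_{\Omega^c}]\le Ck^{-a/64}\big(|\bar c|+\log k\big).$$
For large $M$, these bounds and (11) imply
$$\bar c+2\le\mathbb EF(Y)\le\tfrac14(|\bar c|+1).$$
This is impossible for $\bar c\ge-1$, which proves the claim.

*Step 3: packing.* By (12), the indices $i<\sqrt M$ contribute at most $C/\sqrt M$ to (13). The indices $i\ge1$ with $b_i<1/i$ contribute at most $2/M$.

Group the remaining indices by the integer $n$ for which $2^{-n-1}<b_i\le2^{-n}$. By (12), $n\ge-C$. Every index in group $n$ is at least $\max(\sqrt M,2^n)$. By Step 2, the centers in this group are separated by at least
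$$\Delta_n=c\,2^{-n}\ell_n,\qquad\ell_n=\max(n,0)+\log M .$$
By (12), they lie in a rectangle with sides $C$ and $CM$. Their number is therefore at most $C(1+1/\Delta_n)(1+M/\Delta_n)$. The contribution of group $n$ to (13) is thus at most
$$C\Big(\frac{4^{-n}}M+\frac{2^{-n}}{\ell_n}+\frac1{\ell_n^2}\Big).$$
Summing over $n\ge-C$ gives (13). ∎
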